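\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\frj}{\mathfrak{j}}
\newcommand{\jH}{\mathfrak{j}_{\mathcal{H}}}
\newcommand{\frJ}{\mathfrak{J}}
\newcommand{\frY}{\mathfrak{Y}}
\newcommand{\frm}{\mathfrak{m}}
\newcommand{\frt}{\mathfrak{t}}
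\newcommand{\frb}{\mathfrak{b}}
\newcommand{\frk}{\mathfrak{k}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rR}{\mathrm{R}}
\newcommand{\rK}{\mathrm{K}}
\newcommand{\CQ}{\mathrm{C}^{\mathcal{Q}}}
\newcommand{\GH}{\Gamma_{\mathcal{H}}}
\newcommand{\nH}{\nabla^{\mathcal{H}}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}
\title[Horizontal lifts of Jacobi fields]{Horizontal lifts of Jacobi fields by retraction onto the horizontal bundle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Nguyen's formula for the horizontal lift of a Jacobi field in a Riemannian submersion, including the initial conditions in ambient coordinates and the converse. The flip in this formula is the ordinary canonical flip followed by the differential of the retraction of the tangent bundle onto the horizontal bundle, and this reduces the theorem to the chain rule. The structure of the tangent bundle of the horizontal bundle, on which the original proof rests, becomes a corollary. The closed-form formula for naturally reductive homogeneous spaces follows from one first-order linear equation, without the curvature tensor.
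\end{abstract}
\maketitle

\section{Introduction}
Geodesics of a quotient manifold are often easiest to write down upstairs, as horizontal geodesics of a Riemannian submersion $\qq:\cM\to\cB$ whose total space lies in a vector space $\cE$. The main result on Jacobi fields in \cite{Nguyen2021}, Theorem 6.6 there, computes the Jacobi fields of $\cB$ in the same way. One differentiates the horizontal geodesic $\Exp_x tv$ in a direction $(\Delta_\frm,\Delta_\frt)$ tangent to the horizontal bundle $\cH\cM\subset\cE^2$, and applies the horizontal projection $\rH$. The result is the horizontal lift of a Jacobi field of $\cB$, with initial velocity
\begin{equation}\label{eq:flip}
\jH(x,v,\Delta_\frm,\Delta_\frt):=\bigl(x,\ \rH\Delta_\frm,\ v,\ (\rD_v\rH)\Delta_\frm+\rH\Delta_\frt\bigr).
\end{equation}
Conversely, every lift arises from an explicit direction, which involves the O'Neill tensor.

The proof in \cite{Nguyen2021} depends on a prior study of $\cT\cH\cM$ (Propositions 6 and 7 there). The base is embedded in a second vector space, and $\qq$ is extended to an open subset of $\cE$. The Hessian of the extension is used to find the kernel of $d(d\qq)$, to split $\cT\cH\cM$, and to match $\jH$ with the canonical flip of $\cB$.

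We show that this study can be omitted. Regard the horizontal projection as a map of manifolds, $P:\cT\cM\to\cH\cM$, $P(x,\xi)=(x,\rH_x\xi)$. If $\frj$ is the ordinary canonical flip, then
\begin{equation}\label{eq:key}
d\qq\circ P=d\qq,\qquad \jH=dP\circ\frj .
\end{equation}
The curve in the theorem is $P\circ\frJ$, where $\frJ$ is a Jacobi field of $\cM$. The first identity gives its projection to $\cB$, and the second gives its initial velocity. The converse, including its existence and uniqueness assertion, then follows from uniqueness for the Jacobi equation on $\cB$. This is Theorem \ref{theo:main}. The splitting of $\cT\cH\cM$ and the kernel of $d(d\qq)$ are read off afterwards, in Corollary \ref{cor:structure}.

We next treat the explicit form of the theorem for naturally reductive spaces, \cite[Theorem 6.8]{Nguyen2021}. There a power series is differentiated twice and compared with the curvature tensor. We obtain it, in Theorem \ref{theo:nat}, by solving $\dot X+[A,X]=W$ in the Lie algebra. No result of \cite{Nguyen2021} is assumed, and the facts we need about Riemannian submersions are proved below.

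\section{Related works}
The statements of Theorems \ref{theo:main} and \ref{theo:nat}, the map $\jH$, the description of $\cT\cH\cM$ and the notation are due to Nguyen \cite{Nguyen2021}. The identities obtained by differentiating a projection appear there and in \cite[Section 2]{Nguyen2023}. Karcher \cite{Karcher} had earlier written the O'Neill tensors as derivatives of the projection. Lemma \ref{lem:classical} and its proof are classical \cite{ONeill1966,ONeill1967}. For the canonical flip, see \cite{Michor}.

O'Neill \cite{ONeill1967} related the Jacobi fields of $\cM$ and $\cB$ by means of his derived vector field; see \cite[Corollary 4.9]{CJP} for the semi-Riemannian case. Another route passes through Wilking's transversal Jacobi equation \cite{Wilking} and O'Neill's curvature formula \cite[Section 3]{Lytchak}. We use neither route. Projecting a variation through horizontal geodesics is a standard step, found for instance in \cite[Section 2.3]{NHST}, and our proof shares it with \cite{Nguyen2021}. Our contribution is to get the rest of the theorem from \eqref{eq:key} and that same step.

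For naturally reductive spaces, the second-order equation \eqref{eq:second} goes back to \cite{Rauch,Chavel,Ziller}. The computation behind Theorem \ref{theo:nat} is the classical one for the differential of the exponential map of a Lie group \cite[Chapter II]{Helgason}; see \cite{Gavrilov} for reductive spaces. In \cite{Nguyen2021} that differential is used for the examples of $\mathrm{SO}(n)$ and flag manifolds, but not in the proof of the general case.

\section{Notations}
Let $(\cM,\qq,\cB,\mathsf{g},\cE)$ be a \emph{submersed ambient structure}. This means that $\cM$ is a submanifold of a Euclidean space $\cE$, its metric is $\langle\xi,\mathsf{g}_x\eta\rangle_{\cE}$ for a smooth family of positive-definite operators $\mathsf{g}_x$ on $\cE$, and $\qq:\cM\to\cB$ is a Riemannian submersion. Completeness is not assumed. We write $\rV_x$ and $\rH_x$ for the $\mathsf{g}_x$-orthogonal projections of $\cE$ onto the vertical space $\cV_x\cM=\ker d\qq_x$ and its orthogonal complement $\cH_x\cM$ in $\cT_x\cM$. The directional derivative is $\rD$.

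The Levi-Civita connections are $\nabla$ and $\nabla^{\cB}$, and $\nH=\rH\nabla$. Since $\nabla-\rD$ is tensorial, $\nabla_XY=\rD_XY+\Gamma(X,Y)$ for a smooth family $\Gamma$ of bilinear maps on $\cE$. Put $\GH(\xi,\omega)=-(\rD_\xi\rH)\omega+\rH\Gamma(\xi,\omega)$. For a horizontal field $Y$ along a curve $c$, differentiating $Y=\rH Y$ gives
\begin{equation}\label{eq:GH}
\nH_{d/dt}Y=\dot Y+\GH(\dot c,Y).
\end{equation}
The O'Neill tensor is $\rA_XY=\rV\nabla_XY$ for horizontal fields $X,Y$. The sign of the curvature is $\rR_{X,Y}=\nabla_{[X,Y]}-[\nabla_X,\nabla_Y]$, and $\rR^{\cH}$ is the horizontal lift of the curvature of $\cB$.

A vector field $Y$ along $c$ is a curve $(c,Y)$ in $\cT\cM\subset\cE^2$, with velocity $(c,Y,\dot c,\dot Y)\in\cT\cT\cM\subset\cE^4$. The canonical flip $\frj$ exchanges the two middle entries. Intrinsically, it sends $\partial_s\partial_t\alpha$ to $\partial_t\partial_s\alpha$ for every smooth map $\alpha(s,t)$ into the manifold. We set $d^2\qq=d(d\qq)$ and
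$$\cQ\cH\cM=\{(x,v,\delta_\frm,\delta_\frt)\in\cT\cH\cM:\ \delta_\frm\in\cH_x\cM\}.$$
The horizontal connection map on this bundle is $\CQ_{(x,v)}(\delta_\frm,\delta_\frt)=\delta_\frt+\GH(\delta_\frm,v)$.

We use two textbook facts on Jacobi fields \cite[Chapter 10]{Lee}. The variation field of a family of geodesics satisfies the Jacobi equation $\nabla_{d/dt}^2J=\rR_{J,\dot\gamma}\dot\gamma$. Every point of the double tangent bundle is the initial velocity of exactly one Jacobi field $(\gamma,J)$.

\section{Submersed ambient structure: geodesics and the flip}
\subsection{Horizontal geodesics}
We include the following standard lemma to keep the proof self-contained.

\begin{lemma}\label{lem:classical}
If $Y$ is a horizontal field along a horizontal curve, then $d\qq(\nH_{d/dt}Y)=\nabla^{\cB}_{d/dt}(d\qq\,Y)$. The tensor $\rA$ is alternating. A geodesic with horizontal initial velocity stays horizontal and projects to a geodesic.
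\end{lemma}
\begin{proof}
Let $\bar X,\bar Y$ be the horizontal lifts of vector fields $X,Y$ on $\cB$. Inner products of lifts are pulled back from $\cB$, and $[\bar X,\bar Y]$ projects to $[X,Y]$. By the Koszul formula, $\nH_{\bar X}\bar Y$ is therefore the lift of $\nabla^{\cB}_XY$. Expanding in a lifted frame gives the first assertion. If $W$ is a vertical field, so is $[\bar X,W]$, hence
$$\langle\nabla_{\bar X}\bar X,W\rangle=-\langle\bar X,\nabla_W\bar X\rangle=-\tfrac12\rD_W\|\bar X\|^2=0.$$
Thus $\rA$ is alternating, and $\nabla_{\bar X}\bar X$ is the lift of $\nabla^{\cB}_XX$.

Suppose a geodesic $\gamma$ is horizontal at $t_0$. For a short time, the geodesic of $\cB$ with velocity $d\qq\,\dot\gamma(t_0)$ is an integral curve of some field $X$. The integral curve of $\bar X$ through $\gamma(t_0)$ covers it and is a geodesic, so it equals $\gamma$ near $t_0$. The set of times at which $\gamma$ is horizontal is thus open as well as closed, and the last assertion follows.
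\end{proof}

\subsection{The retraction and the flip}
Let $P(x,\xi)=(x,\rH_x\xi)$ for $(x,\xi)\in\cT\cM$. Since $\xi-\rH\xi$ is vertical, $d\qq\circ P=d\qq$. The product rule gives
$$dP(x,\xi,v,\omega)=(x,\ \rH\xi,\ v,\ (\rD_v\rH)\xi+\rH\omega),$$
and comparison with \eqref{eq:flip} gives $\jH=dP\circ\frj$. This proves \eqref{eq:key}. Since $dP$ takes values in $\cT\cH\cM$, the map $\jH$ sends $\cT\cH\cM$ into $\cQ\cH\cM$. Since $P$ fixes $\cH\cM$, its differential fixes $\cT\cH\cM$, that is,
\begin{equation}\label{eq:THM}
\Delta_\frt=(\rD_{\Delta_\frm}\rH)v+\rH\Delta_\frt\qquad\text{for }(x,v,\Delta_\frm,\Delta_\frt)\in\cT\cH\cM .
\end{equation}

\begin{lemma}\label{lem:flip}
On $\cQ\cH\cM$, the map $\jH$ is the involution
$$(x,v,\delta_\frm,\delta_\frt)\mapsto(x,\delta_\frm,v,\delta_\frt+2\rA_v\delta_\frm).$$
\end{lemma}
\begin{proof}
By \eqref{eq:flip} and \eqref{eq:THM}, $\jH$ exchanges $v$ and $\delta_\frm$ and adds $(\rD_v\rH)\delta_\frm-(\rD_{\delta_\frm}\rH)v$ to $\delta_\frt$. This vector is $[X,Y]_x$ for the horizontal fields $X_y=\rH_yv$ and $Y_y=\rH_y\delta_\frm$. It is vertical, because differentiating $\rH^2=\rH$ gives $\rH(\rD_\xi\rH)\rH=0$. So it equals $\rV(\nabla_XY-\nabla_YX)_x=2\rA_v\delta_\frm$. The map is an involution because $\rA$ is alternating.
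\end{proof}

\section{Jacobi fields}
\subsection{The horizontal lift formula}
Let $\Delta=(x,v,\Delta_\frm,\Delta_\frt)\in\cT\cH\cM$, and let $\gamma(t)=\Exp_xtv$ on its maximal interval. Let $J(t)$ be the derivative of $(y,u)\mapsto\Exp_ytu$ in the direction $\Delta$, and put
$$J^{\cH}(t)=\rH_{\gamma(t)}J(t),\qquad \frJ^{\cH}_\Delta=(\gamma,J^{\cH}).$$

\begin{theorem}[{\cite[Theorem 6.6]{Nguyen2021}}]\label{theo:main}
Write $\jH\Delta=(x,\nu_\frm,v,\nu_\frt)$, so that $\nu_\frm=\rH\Delta_\frm$ and $\nu_\frt=(\rD_v\rH)\Delta_\frm+\rH\Delta_\frt$.
\begin{enumerate}
\item The curve $\frJ^{\cH}_\Delta$ lies in $\cH\cM$, its velocity lies in $\cQ\cH\cM$, and $\dot\frJ^{\cH}_\Delta(0)=\jH\Delta$. It is the horizontal lift of the Jacobi field of $\cB$ with initial velocity $d^2\qq(\jH\Delta)$, and
\begin{equation}\label{eq:jacobi}
J^{\cH}(0)=\nu_\frm,\qquad \dot J^{\cH}(0)=\nu_\frt,\qquad (\nH_{d/dt})^2J^{\cH}=\rR^{\cH}_{J^{\cH},\dot\gamma}\dot\gamma .
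\end{equation}
The initial conditions are equivalent to
\begin{equation}\label{eq:covariant}
J^{\cH}(0)=\nu_\frm,\qquad(\nH_{d/dt}J^{\cH})(0)=\nu_\frt+\GH(v,\nu_\frm)=\CQ_{(x,\nu_\frm)}(v,\nu_\frt).
\end{equation}
\item Conversely, let $\frJ^{\cB}$ be a Jacobi field along a geodesic $\Exp_btw$ of $\cB$, and fix $x\in\qq^{-1}(b)$. There is exactly one $\nu=(x,\nu_\frm,v,\nu_\frt)\in\cQ\cH\cM$ with $d^2\qq\,\nu=\dot\frJ^{\cB}(0)$. The horizontal lift of $\frJ^{\cB}$ along $\Exp_xtv$ is $\frJ^{\cH}_\Delta$ for
$$\Delta=\jH\nu=(x,\ v,\ \nu_\frm,\ \nu_\frt+2\rA_{\nu_\frm}v),$$
and it satisfies \eqref{eq:jacobi} and \eqref{eq:covariant} with these $\nu_\frm,\nu_\frt$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Take a curve $(x(s),v(s))$ in $\cH\cM$ with initial velocity $\Delta$, and let $\alpha(s,t)=\Exp_{x(s)}tv(s)$. On each compact time interval in the domain of $\gamma$, this is defined for small $s$. The variation field $\frJ=(\gamma,J)=\partial_s\alpha|_{s=0}$ has initial velocity $\partial_t\partial_s\alpha(0,0)=\frj\Delta$. As $\frJ^{\cH}_\Delta=P\circ\frJ$, the identities \eqref{eq:key} give
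$$\dot\frJ^{\cH}_\Delta(0)=dP(\frj\Delta)=\jH\Delta,\qquad d\qq\circ\frJ^{\cH}_\Delta=d\qq\circ\frJ=\partial_s(\qq\circ\alpha)|_{s=0}.$$
By Lemma \ref{lem:classical}, $\gamma$ is horizontal, so the velocity of $\frJ^{\cH}_\Delta$ lies in $\cQ\cH\cM$. By the same lemma, $\qq\circ\alpha$ is a family of geodesics, so $d\qq\circ\frJ^{\cH}_\Delta$ is a Jacobi field, and its Jacobi equation lifts to the one in \eqref{eq:jacobi}. Its initial velocity is $d^2\qq(\jH\Delta)$ by the chain rule. The form \eqref{eq:covariant} comes from \eqref{eq:GH} at $t=0$.

(2) The entry $v$ of any such $\nu$ must be the horizontal lift of $w$ at $x$. Then $\Exp_xtv$ is horizontal and covers $\Exp_btw$. Let $\frY$ be the horizontal lift of $\frJ^{\cB}$ along it. The velocity $\dot\frY(0)$ is one possible $\nu$. Given any possible $\nu$, put $\Delta=\jH\nu$. By Lemma \ref{lem:flip}, $\Delta$ has the stated form and $\jH\Delta=\nu$. By (1), $\frJ^{\cH}_\Delta$ has initial velocity $\nu$ and lifts the Jacobi field with initial velocity $d^2\qq\,\nu$, which is $\frJ^{\cB}$. Hence $\frJ^{\cH}_\Delta=\frY$ and $\nu=\dot\frY(0)$. This proves both the formula and the uniqueness of $\nu$.
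\end{proof}

\begin{remark}
The last term of \eqref{eq:covariant} is printed as $\CQ_{(x,v)}(\nu_\frm,\nu_\frt)$ in \cite{Nguyen2021}. We have reordered the arguments, since $\nu$ is tangent to $\cH\cM$ at $(x,\nu_\frm)$. The explicit value $\nu_\frt+\GH(v,\nu_\frm)$ is the one given there.
\end{remark}

\subsection{The tangent bundle of the horizontal bundle}
The facts that precede the theorem in \cite{Nguyen2021} now follow from it.

\begin{corollary}\label{cor:structure}
On $\cT\cH\cM$ we have $d^2\qq\circ\jH=\frj\circ d^2\qq$. The map $d\qq:\cH\cM\to\cT\cB$ is a submersion, and $\cT\cH\cM=\cQ\cH\cM\oplus\ker d^2\qq$. The kernel at $(x,v)$ consists of the vectors
$$\bigl(\epsilon,\ (\rD_\epsilon\rH)v-(\rD_v\rH)\epsilon\bigr),\qquad\epsilon\in\cV_x\cM .$$
\end{corollary}
\begin{proof}
In the proof of (1), $d^2\qq(\jH\Delta)=\partial_t\partial_s(\qq\circ\alpha)(0,0)$ and $d^2\qq\,\Delta=\partial_s\partial_t(\qq\circ\alpha)(0,0)$. This is the first assertion. By (2), $d^2\qq$ maps the part of $\cQ\cH\cM$ over $x$ bijectively to the part of $\cT\cT\cB$ over $\qq(x)$, which gives the second. These two facts show that $\Delta$ and $(x,v,0,0)$ have the same image if and only if $\jH\Delta=(x,0,v,0)$. This says that $\epsilon=\Delta_\frm$ is vertical and $\rH\Delta_\frt=-(\rD_v\rH)\epsilon$, and \eqref{eq:THM} gives the formula. Every $\epsilon$ occurs, as the kernel has dimension $\dim\cM-\dim\cB$.
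\end{proof}

\begin{example}
Let $\cM$ be the Stiefel manifold of $n\times p$ matrices with $Y^{\mathsf T}Y=\mathrm{I}_p$, with the trace metric, and let $\cB$ be the Grassmann manifold. Then $P(Y,\xi)=(Y,\xi-YY^{\mathsf T}\xi)$. One differentiation gives
$$\nu_\frm=\Delta_\frm-YY^{\mathsf T}\Delta_\frm,\qquad \nu_\frt=\Delta_\frt-YY^{\mathsf T}\Delta_\frt-(vY^{\mathsf T}+Yv^{\mathsf T})\Delta_\frm .$$
Both vanish for $(\Delta_\frm,\Delta_\frt)=(Ya,va)$ with $a$ antisymmetric. These are the directions of the action of $\mathrm{O}(p)$, which leaves the projected geodesic fixed.
\end{example}

\section{Application to naturally reductive spaces}
Let $\cM$ be a Lie group and $\cB=\cM/\cK$ a naturally reductive homogeneous space. Thus the Lie algebra splits as $\frm=\frk\oplus\frb$, where $\frk$ is the Lie algebra of $\cK$. The subspace $\frb$ and its inner product are $\Ad(\cK)$-invariant, and
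\begin{equation}\label{eq:natural}
\langle[S,A]_\frb,B\rangle+\langle A,[S,B]_\frb\rangle=0
\end{equation}
for $S,A,B\in\frb$. By invariance, \eqref{eq:natural} also holds for $S\in\frk$.

Extend the inner product so that $\frk\perp\frb$, and give $\cM$ the left-invariant metric. Then $\qq$ is a Riemannian submersion with $\cH_U\cM=d\cL_U\frb$, where $\cL_U$ is left translation. For left-invariant fields $A,B\in\frb$ and $S\in\frm$, the Koszul formula and \eqref{eq:natural} give $2\langle\nabla_AB,S\rangle=\langle[A,B],S\rangle$. Hence $\gamma(t)=U\exp(tA)$ is a horizontal geodesic for all $U\in\cM$ and $A\in\frb$, and for a $\frb$-valued function $F$,
\begin{equation}\label{eq:nablaF}
\nH_{d/dt}(d\cL_\gamma F)=d\cL_\gamma\bigl(\dot F+\tfrac12[A,F]_\frb\bigr).
\end{equation}

\begin{theorem}[{\cite[Theorem 6.8]{Nguyen2021}}]\label{theo:nat}
Let $d\cL_{\gamma(t)}F(t)$ be the horizontal lift of a Jacobi field along $\qq\circ\gamma$. Suppose that at $t=0$ its value is $d\cL_UC$ and its $\nH$-derivative is $d\cL_UE$, where $C,E\in\frb$. With $\cZ$ the entire function $(1-e^{-z})/z$, we have
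\begin{gather}
F(t)=\bigl\{C+t\cZ(t\ad_A)\bigl(\tfrac12[A,C]_\frb+E-[A,C]\bigr)\bigr\}_\frb,\label{eq:closed}\\
\ddot F+[A,\dot F]_\frb-[A,[A,F]_\frk]=0.\label{eq:second}
\end{gather}
\end{theorem}
\begin{proof}
Put $W=E+\frac12[A,C]_\frb$, and consider the family of horizontal geodesics
$$\alpha(s,t)=U\exp(sC)\exp\bigl(t(A+sW)\bigr).$$
Write $\partial_s\alpha(0,t)=d\cL_{\gamma(t)}X(t)$. Since $\partial_t\alpha=d\cL_\alpha(A+sW)$, the Maurer--Cartan equation at $s=0$ reads
\begin{equation}\label{eq:first}
\dot X+[A,X]=W,\qquad X(0)=C.
\end{equation}
As in Theorem \ref{theo:main}, $\qq\circ\alpha$ is a family of geodesics, so $d\cL_\gamma X_\frb$ is the lift of a Jacobi field. By \eqref{eq:nablaF} and \eqref{eq:first}, its initial data are $C$ and $W-\frac12[A,C]_\frb=E$. Therefore $F=X_\frb$.

Differentiating \eqref{eq:first} gives $\ddot X+[A,\dot X]=0$, so $\dot X=e^{-t\ad_A}(W-[A,C])$, and integration gives \eqref{eq:closed}. The $\frb$-component of the differentiated equation is $\ddot F+[A,\dot F]_\frb+[A,\dot X_\frk]=0$. The $\frk$-component of \eqref{eq:first} is $\dot X_\frk=-[A,F]_\frk$. Together they give \eqref{eq:second}.
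\end{proof}

\section{Discussion}
Both identities in \eqref{eq:key} are intrinsic, so $\jH$ depends only on the submersion and its horizontal bundle. The ambient space serves to write $dP$ as a formula. Neither theorem requires the curvature to be computed: $\rR^{\cH}$ enters \eqref{eq:jacobi} only as the lift of a term in the Jacobi equation of $\cB$. For a reader who wishes to integrate \eqref{eq:jacobi} directly in $\cE$, the appendix derives the ambient expression of that term.

\appendix
\section{Curvature formulas}
The formulas below are those of \cite[Theorem 5.4]{Nguyen2021}, and the case $\cV\cM=0$ is the curvature formula (1.1) of that paper. We claim no novelty for the argument, which follows \cite{ONeill1966} and \cite[Section 5]{Nguyen2023}.

The definitions of $\GH$ and $\rA$ make sense for any orthogonal splitting $\cT\cM=\cH\cM\oplus\cV\cM$. Extend $\GH$ in any way to a smooth family of bilinear maps on $\cE$. Let $\rA^\dagger_X$ be the adjoint of $\rA_X$, so that $\rA^\dagger_XW=-\rH\nabla_XW$ for a vertical field $W$. For horizontal vectors $\xi,\eta,\phi$, put
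$$\rK_{\xi,\eta}\phi=-(\rD_\xi\GH)(\eta,\phi)+(\rD_\eta\GH)(\xi,\phi)-\GH(\xi,\GH(\eta,\phi))+\GH(\eta,\GH(\xi,\phi)).$$

\begin{proposition}
If $\rR^{\cM}$ is the curvature of $\cM$, then
$$\rK_{\xi,\eta}\phi=\rH\rR^{\cM}_{\xi,\eta}\phi-\rA^\dagger_\xi\rA_\eta\phi+\rA^\dagger_\eta\rA_\xi\phi.$$
For a Riemannian submersion, $\rR^{\cH}_{\xi,\eta}\phi=\rK_{\xi,\eta}\phi+2\rA^\dagger_\phi\rA_\xi\eta$.
\end{proposition}
\begin{proof}
Let $X,Y,Z$ be horizontal fields. Expand $\nH_{[X,Y]}Z-[\nH_X,\nH_Y]Z$ using \eqref{eq:GH}. As $[X,Y]=\rD_XY-\rD_YX$ and $[\rD_X,\rD_Y]=\rD_{[X,Y]}$, all derivatives of the fields cancel, leaving $\rK_{X,Y}Z$. The first formula now follows from $\rH\nabla_X\nabla_YZ=\nH_X\nH_YZ-\rA^\dagger_X\rA_YZ$.

For the second, take $X,Y,Z$ to be lifts of fields on $\cB$. By Lemma \ref{lem:classical}, $\rR^{\cH}_{X,Y}Z=\nH_{\rH[X,Y]}Z-[\nH_X,\nH_Y]Z$. Put $W=\rV[X,Y]=2\rA_XY$. Since $[W,Z]$ is vertical,
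$$\rR^{\cH}_{X,Y}Z-\rK_{X,Y}Z=-\rH\nabla_WZ=-\rH\nabla_ZW=\rA^\dagger_ZW,$$
as required.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CJP} E. Caponio, M. A. Javaloyes and P. Piccione, \emph{Maslov index in semi-Riemannian submersions}, arXiv:0905.0345.
\bibitem{Chavel} I. Chavel, \emph{Isotropic Jacobi fields, and Jacobi's equations on Riemannian homogeneous spaces}, Comment. Math. Helv. \textbf{42} (1967), 237--248.
\bibitem{Gavrilov} A. V. Gavrilov, \emph{The differential of the exponential map for reductive homogeneous spaces}, J. Lie Theory \textbf{25} (2015), 363--376.
\bibitem{Helgason} S. Helgason, \emph{Differential geometry, Lie groups, and symmetric spaces}, Academic Press, 1978.
\bibitem{Karcher} H. Karcher, \emph{Submersions via projections}, Geom. Dedicata \textbf{74} (1999), 249--260.
\bibitem{Lee} J. M. Lee, \emph{Introduction to Riemannian manifolds}, 2nd ed., Springer, 2018.
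\bibitem{Lytchak} A. Lytchak, \emph{Notes on the Jacobi equation}, arXiv:0708.2651.
\bibitem{Michor} P. W. Michor, \emph{Topics in differential geometry}, American Mathematical Society, 2008.
\bibitem{NHST} E. Nava-Yazdani, H.-C. Hege, T. J. Sullivan and C. von Tycowicz, \emph{Geodesic analysis in Kendall's shape space with epidemiological applications}, arXiv:1906.11950.
\bibitem{Nguyen2021} D. Nguyen, \emph{Riemannian geometry with differentiable ambient space and metric operator}, arXiv:2105.01583.
\bibitem{Nguyen2023} D. Nguyen, \emph{Geometry in global coordinates in mechanics and optimal transport}, arXiv:2307.10017.
\bibitem{ONeill1966} B. O'Neill, \emph{The fundamental equations of a submersion}, Michigan Math. J. \textbf{13} (1966), 459--469.
\bibitem{ONeill1967} B. O'Neill, \emph{Submersions and geodesics}, Duke Math. J. \textbf{34} (1967), 363--373.
\bibitem{Rauch} H. E. Rauch, \emph{Geodesics and Jacobi equations on homogeneous Riemannian manifolds}, Proc. U.S.--Japan Seminar in Differential Geometry (Kyoto, 1965), 115--127.
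\bibitem{Wilking} B. Wilking, \emph{A duality theorem for Riemannian foliations in nonnegative sectional curvature}, Geom. Funct. Anal. \textbf{17} (2007), 1297--1320.
\bibitem{Ziller} W. Ziller, \emph{The Jacobi equation on naturally reductive compact Riemannian homogeneous spaces}, Comment. Math. Helv. \textbf{52} (1977), 573--590.
\end{thebibliography}
\end{document}
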